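# The Worst-Case Lifetime Exponent of Cyber-Physical Systems with Re-Initialized Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyber-physical system (CPS) can be protected against hijacking by switching among $n$ controllers that are repeatedly re-initialized. Existing analyses certify particular switching strategies but do not identify the best protection that $n$ controllers can give. This work determines that limit asymptotically in $n$, in the worst case over all nonlinear plants with Lyapunov decay rate $\lambda$ under the correct command and growth rate $\lambda_a$ otherwise. The switch is trusted, and each controller is independently compromised with probability $p>0$ when it returns to service. Let $p^*=\lceil\lambda/\lambda_a\rceil/(\lceil\lambda/\lambda_a\rceil+1)$. If only $p$ is known and $p<p^*$, the mean time to leave the safe set can grow exponentially in $n$, and we find the optimal exponent exactly. The converse covers adaptive and randomized defenses and every anomaly detector with a positive minimum delay. The optimal switch reads no sensor and shares the actuator in time among disagreeing commands. Its exponent is at least twice that of majority voting. For noninteger $\lambda/\lambda_a$ and globally valid rates, $p<p^*$ is also necessary and sufficient for every such plant to be made mean-square bounded by finitely many controllers. When the attack-time distribution is known and no detector is available, we find the optimal exponent and re-initialization period in explicit parameter ranges.

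*Key words:* Cyber-Physical System; Redundancy; Switching Strategy; Re-Initialization; Voting; Mean Time to Failure.

## 1 Introduction

The controllers of a cyber-physical system (CPS) are networked computers, and an attacker who takes over one of them takes over an actuator. Re-initializing a controller from a clean image removes the attacker, while the inertia of the plant absorbs a short period of wrong commands [1,3,16]. Fu, Krishnamurthy, and Khorrami [8] combine this idea with redundancy and anomaly detection. Their switch rotates through $n$ controllers and always connects one that has just been re-initialized. They give sufficient conditions for mean-square boundedness in terms of two Lyapunov rates, $\lambda$ and $\lambda_a$, and regard necessary and sufficient conditions as very difficult to obtain.

Rotation is only one way to use $n$ controllers. The defender could instead let them vote, keep older controllers running as witnesses, or re-initialize them in response to alarms. This paper asks how long the plant can be kept safe by the best of all such defenses.

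The answer is explicit. Let $R$ be the time needed to return a controller to service, and let $p$ be the probability that it is already compromised at that moment. The two rates allow the plant to receive wrong commands for a fraction $\theta=\lambda/(\lambda+\lambda_a)$ of the time, plus a reserve of $\tau$ seconds set by the size of the safe set. Suppose that compromises are independent and that nothing is known about them beyond $p$. For $p$ below a threshold $p^*$, we prove that the best mean lifetime, in the worst case over plants, is $e^{nE+o(n)}$ with

$$
E=\frac{\tau}{R}\ \min_{k\ge 2:\ 1-1/k>\theta}\ \frac{D(1-1/k\,\|\,p)}{1-1/k-\theta}. \tag{1}
$$

Here $D$ is the binary relative entropy. The integer $k$ is the number of equally credible plant trajectories that the attacker presents to the switch. The threshold $p^*$ is the smallest of $\frac12,\frac23,\frac34,\dots$ that is at least $\theta$. By comparison, rotation needs $p<\theta$ and majority voting needs $p<\frac12$.

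The closest work is [8] and its predecessor [13], which treats persistently compromised controllers. Timing conditions that ensure safety for several recovery architectures are given in [2]. Voting goes back to von Neumann [17] and is combined with periodic recovery in [4]. Hammar and Stadler [9] optimize recovery and compute mean times to failure for a replicated service. There, failure means the loss of a quorum and no plant is involved. To our knowledge, no earlier work gives matching bounds over all switching and re-initialization strategies.

Several of our tools have precedents. Exit time as a control objective appears in [12], and a duration budget for lost control appears in [5]. For two commands and $\theta=0$, our time-sharing rule is essentially the block rule that Ling and Scarlett [11] use to relay one bit. The factor of two between soft and hard decisions is familiar from Forney's decoding [7]. The points $1-1/k$ appear in bounds relating entropy to error probability [6], and our attack resembles the symmetrization used in list decoding [10]. Our alarm statistic is a variant of Page's cumulative sum [14].

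The contributions of this work are 1) a switching strategy that attains (1), 2) a matching converse that includes delayed anomaly detectors, 3) a necessary and sufficient condition for mean-square boundedness over the plant class when $\lambda/\lambda_a$ is not an integer, and 4) the exact exponent for a known attack-time distribution in the ranges stated in Theorem 4. Sec. 2 gives the models, and Sec. 3 gives the strategy. Sec. 4 contains the theorems and proofs. Sec. 5 compares the strategy with rotation and voting, and Sec. 6 concludes.

## 2 CPS, Attack, and Defense Models

### 2.1 The CPS Dynamics and Its Assumptions

The plant is

$$
\dot x=f(x,u,w),\qquad u\in\mathcal U,\quad w\in\mathcal W,
$$

where $u$ is the input and $w$ is a disturbance. Solutions are assumed to exist and be unique. The plant comes with a static control law $u_c$, a continuously differentiable function $V\ge0$, and levels $0<V_0<V_1\le\infty$ with $V(x(0))\le V_0$. Its *lifetime* is

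$$
L=\inf\{t\ge0: V(x(t))\ge V_1\}.
$$

**Assumption 1.** There are constants $\lambda,\lambda_a>0$ and a function $\omega$, with $\omega(h)\to0$ as $h\to0$, such that the following hold for almost all $t<L$ with $V(x(t))\ge V_0$:

1. $\dot V\le\lambda_aV$ for every input.
2. $\dot V\le-(\lambda-\omega(h))V$ if $u(t)=u_c(x(t'))$ for some $t'\in[t-h,t]$.

Let $\mathcal P$ be the class of all such plants with given $\lambda,\lambda_a,V_0,V_1$. Define

$$
\rho=\frac{\lambda}{\lambda_a},\qquad \theta=\frac{\lambda}{\lambda+\lambda_a},\qquad \tau=\frac{\ln(V_1/V_0)}{\lambda+\lambda_a},\qquad p^*=\frac{\lceil\rho\rceil}{\lceil\rho\rceil+1}.
$$

**Remark 2.1.** The proofs in [8] rest on the inequalities $\dot V\le-\lambda V+c$ under $u_c$ and $\dot V\le\lambda_aV+c_a$ otherwise. On $V\ge V_0$, the constants can be absorbed into the rates. The function $\omega$ accounts for holding a command briefly. It exists by uniform continuity when $f$ and $u_c$ are continuous and $\mathcal U$, $\mathcal W$, and $\{V\le V_1\}$ are compact. Nothing is assumed outside the safe set, so unstable plants with saturated actuators are allowed.

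### 2.2 The Adversary and Attack Model

**Goal**: The attacker tries to make $L$ small.

**Attack Time**: A reset silences a controller for $R=t_r+t_c>0$ seconds, which covers re-initialization and authentication. Unless it is reset again meanwhile, the controller then starts a *session* that lasts until its next reset. The *age* of a session is the time since its start. A session can send a message at age zero.

**Assumption 2.** There is a nondecreasing $F:[0,\infty)\to[0,1]$ with $p=F(0)\in(0,1)$. Each session has its own independent uniform variable $Z\in[0,1]$, and it is compromised at age $a$ exactly when $Z\le F(a)$. For some $M_0>0$,

$$
1-F(a+M_0)\le\tfrac12\,(1-F(a))\quad\text{for all }a\ge0. \tag{2}
$$

The function $F$ plays the role of the attack-time distribution in [8]. The mass $p$ covers zero-time hijacks and compromises during authentication. Independence models diversification at each re-initialization [15]. Condition (2) is used only in the converse, and it holds for exponential and bounded attack times.

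If only $p$ is known, the worst case is the function $F_p$ given by $F_p(0)=p$ and $F_p(a)=1$ for $a>0$. Under $F_p$, only the first message of a session deserves any trust.

**Ability**: The attacker knows the design. It observes the state, the past messages, inputs, and resets, and which sessions are compromised. It chooses the messages of all compromised sessions and may randomize. Guarantees must hold for every disturbance, so we also let it choose $w$.

### 2.3 The Defender and Attack-Defense Model

**Ability**: A *defense* consists of software for the $n$ controllers and a trusted switch.

- The message of an uncompromised controller may be any function of the state history and of the past messages, inputs, and resets.
- From the messages received so far, the switch chooses any input in $\mathcal U$ and issues resets. It may use the plant model and a private random seed. It may stagger the controllers before time zero.

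We require a well-posed closed loop with finitely many resets in bounded time. A defense is *timer-driven* if its reset times are fixed in advance, possibly at random. The strategy of [8] is timer-driven. Unlike in [8], the switch may compare and hold commands, and one controller may authenticate while others work.

**Anomaly Detector**: For a delay $d\in(0,\infty]$, the switch at time $t$ is also given the true state on $[0,t-d]$. It can therefore run any detector whose information about the plant is at least $d$ old. The case $d=\infty$ means that no detector is available.

**Goal**: For $V_1<\infty$, a number $E$ is the *lifetime exponent* of a family of defenses if both of the following hold for every $\delta>0$:

- For every plant in $\mathcal P$ and all large $n$, some defense in the family has $\mathbb E[L]\ge e^{n(E-\delta)}$ under every attack.
- For some plant in $\mathcal P$ and all large $n$, every defense in the family has $\mathbb E[L]\le e^{n(E+\delta)}$ under some attack.

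For $V_1=\infty$, the goal is mean-square boundedness, meaning $\sup_t\mathbb E[V(x(t))]<\infty$ under every attack.

**Notation**: We use the one-sided relative entropy

$$
D(a\|q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}\quad(a>q),\qquad D(a\|q)=0\quad(a\le q).
$$

It is convex and nondecreasing in $a$, and nonincreasing in $q$. For integers $k\ge2$, let

$$
a_k=1-\frac1k,\qquad D_k=D(a_k\|p),\qquad H_k(T)=\int_0^TD(a_k\|F(a))\,da,
$$

and for $0<\vartheta<1$ let

$$
\gamma(\vartheta)=\min_{k:\,a_k>\vartheta}\frac{D_k}{a_k-\vartheta}. \tag{3}
$$

The minimum is attained because $D(a\|p)/(a-\vartheta)$ is increasing near $a=1$. Letting $k\to\infty$ gives $\gamma(\vartheta)(1-\vartheta)\le\ln(1/p)$. Note also that $p^*$ is the smallest $a_k$ with $a_k\ge\theta$.

## 3 The Proposed Switching Strategy

The strategy does not try to decide which command is correct. It gives each command a share of the actuator's time. The share decreases with the improbability of the compromises that would be needed for that command to be the correct one.

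Assume $p<p^*$. Choose $\vartheta\in(0,\theta)$ such that no $a_k$ lies in $(\vartheta,\theta)$, and put

$$
g=\gamma(\vartheta)>0,\qquad \kappa=\frac{\theta-\vartheta}{2},\qquad \eta=\frac{g\kappa}{2}.
$$

Choose a session length $T\ge0$ and a period $h=R/N_R$, where $N_R$ is an integer and $\omega(h)\le\kappa(\lambda+\lambda_a)$. Let $N=\lfloor T/h\rfloor$ and $m=\lfloor n/(N+N_R)\rfloor$.

Form $N+N_R$ groups of $m$ controllers. At each time $rh$, one group starts its sessions, and we call these sessions *cohort* $r$. The cohort reports $u_c(x)$ at ages $0,h,\dots,Nh$ and is then reset. The group is therefore ready again at time $(r+N+N_R)h$. Cohorts $-N,\dots,-1$ start before time zero.

For $v\in\mathcal U$, let $b_{r,j}(v)$ be the fraction of cohort $r-j$ that does not report $v$ at time $rh$. Define

$$
S_r(v)=D(b_{r,0}(v)\|p),\qquad G_r(v)=\sum_{j=1}^ND(b_{r,j}(v)\|F(jh)),\qquad A=\sum_{j=1}^ND(\tfrac12\|F(jh)).
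$$

Thus $S_r(v)$ is the evidence against $v$ from the fresh cohort, and $G_r(v)$ is the evidence from the older cohorts. The *share* of $v$ is

$$
\pi_r(v)=\bigl(1-\vartheta-S_r(v)/g\bigr)^+ . \tag{4}
$$

---

**Algorithm 1** Time-sharing switching strategy

Set $C_{-1}=0$. For each slot $(rh,(r+1)h]$, $r=0,1,\dots$:

1. Read the reports at time $rh$. Choose a *leader* $\hat v_r$ that minimizes $G_r$.
2. Update
$$C_r=\min\bigl\{A,\ \max\{C_{r-1}-\eta,\ G_r(\hat v_r)\}+S_r(\hat v_r)\bigr\}.$$
3. If $C_r=A$, the slot is an *alarm* slot. Apply each command $v$ for a fraction $\pi_r(v)$ of it.
4. If $C_r<A$, the slot is *calm*. Apply $\hat v_r$ for a fraction $1-\vartheta$ of it. Then apply each other command $v$ for a fraction $\pi_r(v)$, in any order, stopping if the slot ends.
5. Fill any remaining time with an arbitrary command.

---

For $T=0$ we have $A=0$. Every slot is then an alarm slot, and the strategy reduces to the memoryless rule (4). The following lemma shows that step 3 can always be carried out.

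**Lemma 1.** For any reports, $\sum_v\pi_r(v)\le1$.

*Proof:* A command that no member of cohort $r$ reports has $S_r(v)=\ln(1/p)\ge g(1-\vartheta)$, so its share is zero. Suppose that exactly $k$ commands have positive shares. The case $k\le1$ is immediate.

For $k\ge2$, these commands have disjoint sets of supporters, so the mean of their fractions $b_{r,0}(v)$ is at least $a_k$. By convexity and monotonicity, their scores $S_r(v)$ sum to at least $kD_k$. By (3), $D_k\ge g(a_k-\vartheta)$, which also holds trivially when $a_k\le\vartheta$. Hence the shares sum to at most $k(1-\vartheta)-k(a_k-\vartheta)=1$. $\square$

**Implementation Feasibility**: The switch counts equal reports, holds them for one slot, and updates one scalar. It reads no sensor and never evaluates $f$, $V$, or $u_c$. As in exact voting, the controllers must evaluate the same law on the same sensor sample. The actuator must also follow changes of command within a slot. Our guarantees are asymptotic, and we do not claim optimality for small $n$.

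## 4 Analysis of the Attacks and Defenses

Assumptions 1 and 2 are in force throughout this section.

### 4.1 Performance of Alg. 1

Define

$$
E(T)=\frac{H_2(T)+\gamma(\theta)\,\tau}{T+R}. \tag{5}
$$

**Theorem 1.** Let $V_1<\infty$ and $p<p^*$. For every plant in $\mathcal P$, every $T\ge0$, and every $\delta>0$, there are $\vartheta$ and $h$ such that, for all large $n$, Alg. 1 satisfies

$$
\mathbb P(L\le t)\le(1+t)\,e^{-n(E(T)-\delta)}\quad\text{for all }t\ge0
$$

under every attack.

The proof rests on a deterministic statement: the attacker can do damage only when an improbable number of sessions are compromised.

For slots with $rh<L$, let $v_r^*=u_c(x(rh))$ be the correct command. Let $y_r$ be the fraction of slot $r$ assigned to other commands, minus $\vartheta$. We claim that

$$
g\,y_r\le S_r(v_r^*)+\mathbf 1\{r\text{ calm}\}\,S_r(\hat v_r), \tag{6}
$$

$$
y_r\le0\quad\text{if }r\text{ is calm and }\hat v_r=v_r^*. \tag{7}
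$$

Inequality (7) and the alarm case of (6) are immediate. In a calm slot, the leader receives at most $S_r(\hat v_r)/g$ more than its share. By Lemma 1, no other command loses more than this amount, which proves (6).

Let $c_{r,j}$ be the fraction of cohort $r$ that is compromised at age $jh$, and define

$$
Y_r=\max_{0\le j\le N}D(c_{r,j}\|F(jh))\in[0,\ln(1/p)].
$$

Set $Y_r=0$ for $r<-N$, and write $Y[i,j]=\sum_{r=i}^jY_r$. The variables $Y_r$ are independent and are unaffected by the attacker's choices. Only compromised sessions can disagree with $v_r^*$, so

$$
S_r(v_r^*)\le Y_r,\qquad G_r(v_r^*)\le Y[r-N,r-1]. \tag{8}
$$

For $v\ne v'$ we have $b_{r,j}(v)+b_{r,j}(v')\ge1$. Convexity and monotonicity then give

$$
G_r(v)+G_r(v')\ge2A. \tag{9}
$$

**Lemma 2.** Let $M=N+\lceil A/\eta\rceil$. Consider slots $r_0,\dots,r_1$ with $r_1h<L$, and let $\ell=r_1-r_0+1$. If $\sum_{r=r_0}^{r_1}y_r>0$, then

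$$
Y[r_0-M,r_1]\ \ge\ A+g\sum_{r=r_0}^{r_1}y_r-\eta\ell-\ln(1/p).
$$

*Proof:* We first show that every alarm slot $i$ satisfies

$$
Y[i-M,i]\ge A. \tag{10}
$$

This is trivial if $A=0$. Otherwise, let $M'=\lceil A/\eta\rceil$ and $I=\{r\ge0:i-M'<r\le i\}$.

If $\hat v_r\ne v_r^*$ for some $r\in I$, then (9) and the choice of the leader give $G_r(v_r^*)\ge A$. In this case (10) follows from (8).

If $\hat v_r=v_r^*$ throughout $I$, we iterate the inequality

$$
C_r\le\max\{C_{r-1}-\eta,\ G_r(v_r^*)\}+S_r(v_r^*)
$$

backward from $C_i=A$. One possibility is that $A\le G_r(v_r^*)+\sum_{j=r}^iS_j(v_j^*)$ for some $r\in I$. This always occurs if $0\in I$, because $C_{-1}=0$. The other possibility is that

$$
A\le C_{i-M'}-\eta M'+\sum_{j\in I}S_j(v_j^*)\le\sum_{j\in I}S_j(v_j^*).
$$

Either way, (8) gives (10).

Now let $i$ be the first slot in $[r_0,r_1]$ that is an alarm slot or has $\hat v_i\ne v_i^*$. By (7), this slot exists, and the slots before it have $y_r\le0$.

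A calm slot satisfies $C_r\ge C_{r-1}-\eta+S_r(\hat v_r)$, and an alarm slot satisfies $C_r\ge C_{r-1}$. Summing over $i<r\le r_1$ gives

$$
\sum_{i<r\le r_1,\ r\text{ calm}}S_r(\hat v_r)\le A-C_i+\eta\ell .
$$

Together with (6) and (8), this yields

$$
g\sum_{r=r_0}^{r_1}y_r\le Y[i,r_1]+\mathbf 1\{i\text{ calm}\}S_i(\hat v_i)+A-C_i+\eta\ell. \tag{11}
$$

If $i$ is an alarm slot, the right side of (11) equals $Y[i,r_1]+\eta\ell$. By (10), $Y[i-M,i-1]\ge A-\ln(1/p)$, and the lemma follows.

If $i$ is calm, then $\hat v_i\ne v_i^*$. By (8) and (9),

$$
C_i-S_i(\hat v_i)\ge G_i(\hat v_i)\ge2A-Y[i-N,i-1].
$$

The right side of (11) is then at most $Y[i-N,r_1]-A+\eta\ell$, and the lemma follows again. $\square$

*Proof of Theorem 1:* Let $q=\ln(V/V_0)/(\lambda+\lambda_a)$. By Assumption 1 and the choice of $h$, in slot $r$ we have

$$
\dot q\le\mathbf 1\{u\ne v_r^*\}-\vartheta-\kappa\quad\text{whenever }q\ge0 .
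$$

Suppose that $q(t)\ge\zeta\ge2h$ at some time $t\le L$ in slot $r_1$. Let $t'$ be the last earlier time with $q(t')=0$, and let $r_0=\lfloor t'/h\rfloor$. Integrating from $t'$ to $t$ and completing the two end slots gives

$$
\sum_{r=r_0}^{r_1}y_r\ge\frac{\zeta}{h}-2+\kappa\ell>0 .
$$

Since $g\kappa=2\eta$, Lemma 2 implies

$$
Y[r_0-M,r_1]\ge\Theta(\zeta)+\eta\ell,\qquad \Theta(\zeta)=A+\frac{g\zeta}{h}-2g-\ln\frac1p. \tag{12}
$$

The Chernoff bound for binomial variables and a union bound over ages give $\mathbb P(Y_r\ge y)\le(N+1)e^{-my}$ for $y>0$. Therefore

$$
\mathbb E[e^{mY_r}]\le\beta_m:=1+m(N+1)\ln(1/p).
$$

For large $n$ we have $\beta_me^{-m\eta}\le\frac12$. We apply Markov's inequality to (12) and sum over $\ell$. For every fixed slot, this gives

$$
\mathbb P\bigl(q(t)\ge\zeta\text{ for some }t\le L\text{ in the slot}\bigr)\le\sum_{\ell\ge1}\beta_m^{\ell+M}e^{-m(\Theta(\zeta)+\eta\ell)}\le\beta_m^{M}e^{-m\Theta(\zeta)}. \tag{13}
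$$

Take $h\le\tau/2$ and $\zeta=\tau$. Then $\mathbb P(L\le t)\le(1+t/h)\beta_m^Me^{-m\Theta(\tau)}$. The factor $\beta_m^M$ is polynomial in $n$, and

$$
\lim_{n\to\infty}\frac mn\,\Theta(\tau)=\frac{hA+g\tau-h(2g+\ln(1/p))}{Nh+R}.
$$

As $h\to0$, we have $Nh\to T$ and $hA\to H_2(T)$, because $hA$ is a Riemann sum of a bounded monotone function. Finally,

$$
\frac1g=\sup_{k:\,a_k\ge p^*}\frac{a_k-\vartheta}{D_k},
$$

and the denominators are at least $D(p^*\|p)>0$. Hence $g\to\gamma(\theta)$ as $\vartheta\uparrow\theta$. Choosing first $\vartheta$ and then $h$ completes the proof. $\square$

### 4.2 Limits on the Performance of Other Defenses

For $a_k>\theta$, define

$$
s_k=\frac{\tau}{a_k-\theta},\qquad E_k(s)=\sup_{T\ge0}\frac{H_k(T)+sD_k}{T+R}.
$$

**Theorem 2.** Let $V_1<\infty$, $a_k>\theta$, and $\delta>0$. Consider any one of the following settings:

(a) $F=F_p$, $d\in(0,\infty]$, and all defenses.

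(b) Any $F$, $d=\infty$, and timer-driven defenses.

(c) Any $F$, $d=\infty$, $s_k<R$, and all defenses.

Then there is a plant in $\mathcal P$ such that, for all large $n$, every such defense admits an attack with

$$
\mathbb E[L]\le e^{n(E_k(s_k)+\delta)} .
$$

*Proof:* **Step 1: The plant.** Let $\mathcal W$ be the probability simplex in $\mathbb R^k$, with vertices $\mathbf e_j$ indexed by $j\in\mathbb Z_k$. Let $\mathcal U=\{u\ge0:\sum_ju_j\le1\}$. For $\varepsilon>0$, take the state $x=(z,\xi)\in[0,\infty)\times\mathcal W$ with $z(0)=0$ and

$$
\dot\xi=\frac{w-\xi}{\varepsilon},\qquad \dot z=\sum_j(\xi_j-u_j)^+-\theta\min\{1,z/\varepsilon\}. \tag{14}
$$

Here $\xi$ is the demand of $k$ loads, $u$ allocates a unit supply, and $z$ accumulates unmet demand.

Put $u_c(x)=\xi$ and $V=V_0e^{(\lambda+\lambda_a)(z-\varepsilon)}$. Assumption 1 holds with $\omega(h)=2(\lambda+\lambda_a)h/\varepsilon$, and the plant fails when $z$ reaches $\tau+\varepsilon$.

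If $w=\mathbf e_j$ on an interval of length $\Delta$, the integral of $1-\xi_j$ over that interval is at most $\varepsilon$. The increase of $z$ over the interval is therefore at least

$$
(1-\theta)\Delta-\varepsilon-\int u_j\,dt. \tag{15}
$$

Let $B=1$ if $d=\infty$, and $B=\lceil(s_k+1)/d\rceil$ otherwise. Set

$$
s=\frac{\tau+(B+1)\varepsilon}{a_k-\theta}.
$$

The function $E_k$ is Lipschitz. We may thus fix $\varepsilon$ so small that $s\le s_k+1$, that $E_k(s)\le E_k(s_k)+\delta/2$, and that $s<R$ in setting (c).

**Step 2: Rounds.** The attack proceeds in rounds of length $W_n+n+s$, where $W_n=\lceil\log_2(2n)\rceil M_0$. Consider a round starting at $t_0$, and condition on the past and on the seed of the switch. Sessions that started before $t_0$ are called *old*, and all others are *new*.

At first the attacker is passive. It holds $w$ fixed and makes compromised sessions send exactly what their software prescribes. By (2) and a union bound, with probability at least $\frac12$ every old session running at $t_0$ is due to be compromised by time $t_0+W_n$. We condition on this event.

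The passive run is now deterministic. In particular, it does not depend on the variables $Z$ of the new sessions. The attacker ends it at a time $t$ drawn uniformly from $[t_0+W_n,\,t_0+W_n+n]$.

**Step 3: The strike.** Divide $[t,t+s)$ into $B$ equal half-open blocks. On block $b$, the attacker sets $w=\mathbf e_{J_b}$, where $J_1,\dots,J_B$ are independent and uniform on $\mathbb Z_k$. For each $j$, it also computes the trajectory $x^j$ that starts from the true state at the beginning of the block and is driven by the applied input and by $w=\mathbf e_j$.

Each session already running at $t$ receives an *offset* in $\mathbb Z_k$ at time $t$. Each session starting in $[t,t+s)$ receives one at its start. Let $\phi$ be the probability that the session is compromised at that moment. It equals $1$ for an old session and $F(\text{age})$ for a new one.

If the session is compromised, then with probability $\min\{\phi,a_k\}/\phi$ the attacker gives it a uniform nonzero offset. In all other cases its offset is zero. Thus each nonzero value has probability $\min\{\phi,a_k\}/(k-1)$.

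The *label* of the session is its offset plus the current $J_b$. A session with label $j$ sends what its software would send if the state followed $x^j$. This is feasible because uncompromised sessions have offset zero and so report on the true trajectory.

In setting (a), the attacker also silences all sessions of positive age, which are compromised under $F_p$. In settings (b) and (c), there is only one block. Hence no label is ever used in two blocks.

We next bound the number of sessions that controller $i$ can start in $[t,t+s)$ by a number $\nu_i(t)$ determined by the passive run. In setting (b), let $\nu_i(t)$ be the actual number. In settings (a) and (c), write $s=\mu R+\sigma$ with $\mu$ an integer and $0\le\sigma<R$. Session starts are at least $R$ apart, so we may take

$$
\nu_i(t)=\mu+\mathbf 1\{\text{at time }t,\ i\text{ is restarting with at most }\sigma\text{ seconds left}\}. \tag{16}
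$$

For the analysis, attach offsets in advance to the next $\nu_i(t)$ sessions of each controller $i$. All offsets are then independent of one another and of the $J_b$.

**Step 4: Change of measure.** Let $\mathbb Q$ be the law obtained by making all offsets uniform. Each offset is used at most once, at a time determined by the past. Under $\mathbb Q$, the successive labels are therefore independent, uniform, and independent of $J_1,\dots,J_B$.

A block has length at most $d$. Everything that the switch sees during block $b$ is thus a function of the labels and of $J_1,\dots,J_{b-1}$, and so is its input. Since $\sum_ju_j\le1$, with conditional probability at least $1/k$ the integral of $u_{J_b}$ over the block is at most $s/(Bk)$.

If this happens in every block, then by (15) the variable $z$ increases by at least $(a_k-\theta)s-B\varepsilon=\tau+\varepsilon$. Consequently,

$$
\mathbb Q(L\le t+s)\ge k^{-B}. \tag{17}
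$$

The log-likelihood ratio $\ln(d\mathbb Q/d\mathbb P)$ is a sum of $O(n)$ independent terms, each bounded in absolute value by $\ln(k/p)$. The term of a session with parameter $\phi$ has $\mathbb Q$-mean $D(a_k\|\phi)$. The total mean is therefore

$$
K(t)=\sum_{\text{new sessions running at }t}D(a_k\|F(\text{age}))+D_k\sum_{i=1}^n\nu_i(t).
$$

By Chebyshev's inequality, there is a constant $c$, independent of $n$ and of the defense, such that the log-likelihood ratio exceeds $K(t)+c\sqrt n$ with $\mathbb Q$-probability at most $k^{-B}/2$. With (17), this gives

$$
\mathbb P(L\le t+s)\ge\tfrac12k^{-B}e^{-K(t)-c\sqrt n}. \tag{18}
$$

**Step 5: Averaging over the strike time.** We integrate $K(t)$ over the possible strike times, truncating all intervals at the end of the round. The interval from $t_0-R$ to the end of the round has length $n+O(\log n)$.

In setting (b), a new session of length $T$ contributes at most

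$$
H_k(T)+sD_k\le E_k(s)(T+R)
$$

to the integral. The sessions of one controller, each taken with the $R$ seconds preceding it, do not overlap. Hence the average of $K(t)$ is at most $nE_k(s)+O(\log n)$.

In settings (a) and (c), first remove the constant $n\mu D_k$ that comes from (16). Split the passive run of each controller into cycles at its resets. Cycles beginning before $t_0-R$ contribute nothing. A cycle of length $R+T$ contributes at most

$$
H_k(T)+\sigma D_k\le E_k(\sigma)(R+T).
$$

An interrupted restart of length $\Delta<R$ contributes at most

$$
(\Delta-R+\sigma)^+D_k\le\Delta\sigma D_k/R\le\Delta E_k(\sigma).
$$

Thus the average of $K(t)$ is at most $n(\mu D_k+E_k(\sigma))+O(\log n)$. In setting (a), $H_k\equiv0$, so $\mu D_k+E_k(\sigma)=sD_k/R=E_k(s)$. In setting (c), $\mu=0$ and $\sigma=s$, so the same expression again equals $E_k(s)$.

By (18) and Jensen's inequality, the plant fails by the end of each round with conditional probability at least $e^{-nE_k(s)-o(n)}$, uniformly over the past and the defense. A round lasts $O(n)$ seconds, which proves the theorem. $\square$

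**Remark 4.1.** For $k=2$ and $d=\infty$, the plant (14) can be replaced by the saturated integrator $\dot x=u+w$, with $|u|\le1$, $|w|\le1-2\theta$, and failure at $|x|=2\tau+\varepsilon$. Take $u_c=-\operatorname{sat}(x/\varepsilon)$, and take $V=V_0e^{(\lambda+\lambda_a)(|x|-\varepsilon)/2}$ for $|x|\ge\varepsilon$, extended smoothly with $V<V_0$ on $|x|<\varepsilon$. The trajectories for the two extreme disturbances separate at speed $2(1-2\theta)$. One of them has therefore failed after $s=(2\tau+\varepsilon)/(1-2\theta)$ seconds, which gives (17).

### 4.3 Unknown Attack-Time Distribution

The two bounds coincide when only $p$ is known.

**Theorem 3.** Let $F=F_p$ and $d\in(0,\infty]$.

(a) If $V_1<\infty$ and $p<p^*$, the lifetime exponent of the family of all defenses is $\gamma(\theta)\tau/R$, which is (1). Alg. 1 with $T=0$ attains it, and gives the same guarantee for every $F$ with $F(0)=p$.

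(b) If $V_1<\infty$, $p\ge p^*$, and $\rho$ is not an integer, then there are a plant in $\mathcal P$ and a constant $c$ such that, for every $n$, every defense admits an attack with $\mathbb E[L]\le c$.

(c) Let $V_1=\infty$, and suppose that $\rho$ is not an integer. Every plant in $\mathcal P$ can be made mean-square bounded with finitely many controllers if and only if $p<p^*$.

*Proof:* (a) For every $F$ with $F(0)=p$, we have $E(0)=\gamma(\theta)\tau/R$. Theorem 1 and the inequality $\mathbb E[L]\ge t\,\mathbb P(L>t)$ give the lower bound. For the upper bound, apply Theorem 2(a) with a $k$ that attains $\gamma(\theta)$. Then $E_k(s_k)=s_kD_k/R=\gamma(\theta)\tau/R$.

(b) Take $k=\lceil\rho\rceil+1$, so that $\theta<a_k=p^*\le p$. The offsets in Step 3 are then already uniform, so $\mathbb P=\mathbb Q$. Under $F_p$ no waiting is needed, and the attacker can strike back to back. By (17), $\mathbb E[L]\le sk^B$.

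(c) Let $p<p^*$, and use Alg. 1 with $T=0$. The derivation of (13) does not require $V_1<\infty$. For large $n$, it gives $\mathbb P(q(t)\ge\zeta)\le c_ne^{-mg\zeta/h}$ for all $t$ and all $\zeta\ge2h$, where $c_n$ does not depend on $t$, $\zeta$, or the attack. Since $V=V_0e^{(\lambda+\lambda_a)q}$, the mean of $V$ is bounded once $mg/h>\lambda+\lambda_a$.

Now let $p\ge p^*$, and take $k$ as in (b). Put $\Delta=\min\{d,1\}$, and use the plant (14) with $\varepsilon<(a_k-\theta)\Delta$. Let the strike continue forever with blocks of length $\Delta$. Each $J_b$ is independent of the input on its block. By (15), $\mathbb E[z]$ increases by at least $(a_k-\theta)\Delta-\varepsilon>0$ per block. Hence $\mathbb E[V]$ is unbounded for every $n$ and every defense. $\square$

**Remark 4.2.** For slots of length $T_0$, the sufficient condition for rotation in [8] is $\mathbb E[e^{-(\lambda+\lambda_a)t_a+\lambda_aT_0}]<1$, where $t_a$ is the uncompromised working time in a slot. Since $\mathbb E[t_a]\le(1-p)T_0$, Jensen's inequality shows that this condition requires $p<\theta$. For noninteger $\rho$, the exact threshold $p^*$ is strictly larger. For $\rho>1$, it also exceeds $\frac12$, so a compromised majority can be tolerated.

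**Remark 4.3.** The exponent does not depend on $d$. This is a worst-case statement, because the plant in Theorem 2 is chosen after $d$. A detector can still help on a plant whose correct command changes slowly compared with the detection delay.

### 4.4 Known Attack-Time Distribution

If $F$ is known, older sessions retain some value as witnesses. Keeping them running, however, lowers the rate at which fresh sessions arrive. The next theorem resolves this trade-off in two ranges of parameters.

**Theorem 4.** Let $V_1<\infty$, $p<p^*$, and $d=\infty$. Let $k^*$ attain the minimum that defines $\gamma(\theta)$.

(a) If $k^*=2$, the lifetime exponent of timer-driven defenses is

$$
\sup_{T\ge0}\ \frac{1}{T+R}\left(\int_0^TD(\tfrac12\|F(a))\,da+\frac{\tau\,D(\frac12\|p)}{\frac12-\theta}\right). \tag{19}
$$

If in addition $s_2<R$, then (19) is the lifetime exponent of the family of all defenses.

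(b) If $s_{k^*}\ge R$, the lifetime exponent of timer-driven defenses is (1), and $T=0$ is optimal.

In both cases, Alg. 1 attains the exponent.

*Proof:* (a) Here $\gamma(\theta)\tau=s_2D_2$, so (19) equals both $\sup_TE(T)$ and $E_2(s_2)$. Theorem 1 gives the lower bound. Theorem 2(b) gives the upper bound for timer-driven defenses, and Theorem 2(c) gives it for all defenses when $s_2<R$.

(b) Since $F\ge p$, we have $H_{k^*}(T)\le TD_{k^*}$. With $s_{k^*}\ge R$, this gives $E_{k^*}(s_{k^*})=s_{k^*}D_{k^*}/R=E(0)$. The claim follows from Theorem 1 and Theorem 2(b). $\square$

**Remark 4.4.** By convexity of $D(\cdot\|p)$, one can take $k^*=2$ exactly when $\theta<\frac12$ and $D_2/(\frac12-\theta)\le D_3/(\frac23-\theta)$. In this range, and for continuous $F$, the derivative of (5) has the sign of $D(\frac12\|F(T))-E(T)$. If $s_2\ge R$, controllers should be used once and re-initialized at once, as in [8]. If $s_2<R$, they should be kept until the age at which $D(\frac12\|F(T))$ falls to the value (19).

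## 5 Comparison Studies

### 5.1 Rotation and Majority Voting

By *rotation* we mean the strategy of [8] with slots of length $T_0=R/(n-1)$, where authentication is included in $R$. It may use a detector that replaces commands by zero. By *voting* we mean the schedule of Sec. 3 with $T=0$, where the most frequent report is applied for the whole slot.

**Proposition 1.** Let $V_1<\infty$. On the plant (14), there are attacks under which $\limsup_n n^{-1}\ln\mathbb E[L]$ is at most

$$
\frac{\tau+\varepsilon}{R}\,\inf_{\theta<a\le1}\frac{D(a\|p)}{a-\theta}\quad\text{for rotation},\qquad
\frac{D_2}{R}\left(\frac{\tau+\varepsilon}{1-\theta}+h\right)\quad\text{for voting}.
$$

Moreover, $\gamma(\theta)\ge2D_2/(1-\theta)$.

*Proof:* Let every session that is compromised at age zero send the command $0$. This command gives $\dot z\ge1-\theta$, and every command gives $\dot z\ge-\theta$.

For rotation, fix $a>\theta$ and put $s=(\tau+\varepsilon)/(a-\theta)$. The plant fails if at least a fraction $a$ of $\lceil s/T_0\rceil$ consecutive sessions start compromised. This event has probability $e^{-nsD(a\|p)/R-o(n)}$.

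For voting, put $s=(\tau+\varepsilon)/(1-\theta)$. The plant fails if $\lceil s/h\rceil$ consecutive cohorts each have a compromised strict majority. This event has probability $e^{-m\lceil s/h\rceil D_2-o(n)}$, where $m\le nh/R$.

In both cases, disjoint windows are independent, which bounds $\mathbb E[L]$ as claimed.

Finally, convexity and $D(0\|p)=0$ give $D_k\ge2a_kD_2$. The last claim follows because $a_k/(a_k-\theta)\ge1/(1-\theta)$. $\square$

Thus, as $\varepsilon$ and $h$ tend to zero, the exponent (1) is at least twice the worst-case exponent of voting. The bound for rotation minimizes the same ratio as (1), but over all real $a$. Time sharing gains by restricting the attacker to the points $a=1-1/k$.

### 5.2 Numerical Examples

The table evaluates the formulas in units of $\tau/R$, in the limit $\varepsilon,h\to0$. These are not simulation results. The first three rows use the rates $\lambda=0.18$ and $\lambda_a=1.125$ from the third-order example in [8].

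| $\theta$ | $p$ | Rotation (at most) | Voting (at most) | Alg. 1 (optimal) | $k^*$ |
|---|---|---|---|---|---|
| 0.138 | 0.01 | 4.45 | 1.87 | 4.46 | 2 |
| 0.138 | 0.10 | 0.70 | 0.59 | 1.41 | 2 |
| 0.138 | 0.20 | 0 | 0.26 | 0.62 | 2 |
| 0.600 | 0.62 | 0 | 0 | 0.07 | 3 |

The bound for rotation is close to the optimum at $p=0.01$, and the gap widens as $p$ grows. In the last row, both classical strategies have exponent zero, while Alg. 1 still gives an exponentially long lifetime.

Knowledge of $F$ can also matter greatly. Suppose that $k^*=2$ and $s_2=R/10$, and that $F=p$ on $[0,4R]$ and $F=1$ afterward. Immediate re-initialization gives $E(0)=0.1D_2$. By Theorem 4(a), the optimum over all defenses without a detector is $0.82D_2$, attained at $T=4R$.

## 6 Conclusion

For independent compromises and a trusted switch, we determined the worst-case lifetime exponent of $n$ re-initialized controllers when only the initial compromise probability $p<p^*$ is known. A switch that shares the actuator among disagreeing commands attains it. For noninteger $\lambda/\lambda_a$ and globally valid rates, the same analysis gives a necessary and sufficient condition for mean-square boundedness over the plant class. For a known attack-time distribution without a detector, the exponent is exact in the ranges of Theorem 4. Outside those ranges, Theorems 1 and 2 give bounds that we have not shown to coincide. Exact exponents for individual plants, correlated compromises, and sharp results for small $n$ remain open.
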